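\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\mathrm{err}}

\title{How many attacks does it take to beat a Bayesian adversary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian adversary attacks a machine learning model by sampling from a posterior that favours inputs with a large loss. Its strength is an inverse temperature $\gamma$. A defender who does not know the adversary's prior has to learn from the attacks themselves, and has to push the error under that prior down to about $e^{-\gamma}$.

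We determine how many attacks this takes, with no convexity assumption. For realisable model classes of VC dimension $d\ge\log\gamma$ that are accessed through a training routine, the optimal worst-case number is $\Theta(d\gamma^2/\log\gamma)$. It drops to $\Theta(d\gamma)$ if the adversary responds to confidence scores instead of decisions. For partial concept classes, the almost quadratic growth holds unconditionally: every defender needs $\Omega(d\gamma^2/\log^2\gamma)$ attacks, which is sharp up to logarithmic factors. As consequences, we obtain the complexity of learning from random counterexamples in both settings. We also show that learners who react only to their mistakes can be forced to make $(\log N)^{2-o(1)}$ mistakes on $N$ independent samples, where other learners make $O(\log N)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Classifiers based on deep neural networks can be misled by small, deliberate changes to their input \citep{Szegedy,Goodfellow}. The standard remedy is adversarial training, in which a model is repeatedly attacked and refitted to the attacks \citep{Madry}. \citet{Ding} replace the loss-maximising attacker in this procedure by a \emph{Bayesian adversary}, who samples from a posterior with likelihood $\exp(\gamma\Phi)$, where $\Phi$ is the loss. They train against it with a particle system called Abram, and study the convergence of its mean-field limit for strongly convex, weakly coupled problems. Their adversary has a uniform prior on a known ball.

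In applications, the loss is rarely convex, and the defender rarely knows which inputs the adversary is able to produce. The prior then reveals itself only through attacks on deployed models, and the number of these attacks is the price of robustness.

Robust learning is by now well understood statistically when the admissible perturbations are known \citep{Montasser26,HannekeShaeiri}. For unknown perturbations and a worst-case attacker, \citet{MHS21} show that the Littlestone dimension of the model class has to be finite. This already excludes thresholds on the line. Exact learning from randomly chosen counterexamples has been studied by \citet{AngluinDohrn} and \citet{Braverman}, with bounds in terms of the size or the Littlestone dimension of the class.

Closest to our question is the problem of reaching error $\epsilon$ from counterexamples drawn according to an unknown distribution. This is the zero temperature case of a Bayesian adversary. \citet{BshoutyGavinsky} and \citet{Bshouty} adapted boosting to it. \citet{Gluch} connected it with adversarial robustness and showed that $d\,\mathrm{polylog}(1/\epsilon)$ counterexamples suffice in VC dimension $d$; their algorithm asks for at least order $d\log^8(1/\epsilon)$ of them. Ordinary boosting suggests that the right answer is $d\log(1/\epsilon)$, and we know of no earlier lower bound that grows faster than $\log(1/\epsilon)$.

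We show that the cost is in fact almost quadratic. On the positive side, we
\begin{itemize}
\item propose \emph{Sarai} (\emph{Successive Amendments from Random Attack Instances}), which needs only an ordinary training routine and beats every Bayesian adversary with a realisable prior after $O((d+\log\gamma)\gamma^2/\log\gamma)$ attacks.
\end{itemize}
The additional factor has a simple cause. The adversary mostly reveals the most probable errors, so these have to be repaired before rarer ones become visible. Each of about $\gamma/\log\gamma$ repairs must avoid creating new errors, and this can cost order $d\gamma$ attacks every time. Indeed, we
\begin{itemize}
\item prove the lower bound $\Omega(d\gamma^2/\log\gamma)$ for all defenders that access the model class by training, however large their computational budget, and
\item prove the lower bound $\Omega(d\gamma^2/\log^2\gamma)$ for entirely unrestricted defenders, on partial concept classes of VC dimension $d$.
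\end{itemize}
The second bound concerns tasks that are learnable from $O(d)$ ordinary samples, and Sarai matches it up to logarithmic factors. Finally, we
\begin{itemize}
\item show that the cost is $\Theta(d\gamma)$ for an adversary who responds to scores, and draw the consequences for random counterexamples and for mistake-driven learning.
\end{itemize}

Section~\ref{sec:setting} describes the setting and Section~\ref{sec:method} the method, which we analyse in Section~\ref{sec:upper}. Sections~\ref{sec:lower1} and~\ref{sec:lower2} contain the two lower bounds. Other kinds of feedback are treated in Section~\ref{sec:other}, and Section~\ref{sec:concl} states what remains open.

\section{Bayesian adversaries with an unknown prior}\label{sec:setting}
Let $Y$ be a countable set of \emph{features}, for instance all floating point vectors of some length, and let $Z:=\{0,1\}$ be the set of \emph{labels}. None of our upper bounds depends on $Y$. A \emph{score} is a map $g:Y\to[0,1]$, and a \emph{classifier} is a score with values in $Z$. The loss is $\Phi(y,z|g):=|g(y)-z|$. We write $\nu(f)$ for the integral of $f$ with respect to a measure $\nu$, and $\err_\nu(g):=\nu(\Phi(\cdot|g))$.

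The adversary has a \emph{prior} $P$ on $Y\times Z$ and an inverse temperature $\gamma\ge2$. We abbreviate $\err:=\err_P$. An \emph{attack} on $g$ is a sample from the posterior $\pi^\gamma(\cdot|g)$, and $F(g)$ is the loss under attack:
\[
\pi^\gamma(y,z|g):=\frac{e^{\gamma\Phi(y,z|g)}P(y,z)}{P(e^{\gamma\Phi(\cdot|g)})},
\qquad F(g):=\sum_{y,z}\Phi(y,z|g)\,\pi^\gamma(y,z|g).
\]
If $g$ is a classifier and $\tau:=1/(e^\gamma-1)$, then
\begin{equation}\label{eq:post}
\pi^\gamma(y,z|g)=\frac{(\tau+\Phi(y,z|g))P(y,z)}{\tau+\err(g)},
\qquad F(g)=\frac{(1+\tau)\,\err(g)}{\tau+\err(g)}.
\end{equation}
We fix a target $\delta\in(0,1/4]$. For classifiers, \eqref{eq:post} gives
\begin{equation}\label{eq:target}
\err(g)\le\delta\tau/2\quad\Longrightarrow\quad F(g)\le\delta\quad\Longrightarrow\quad\err(g)\le e^{-\gamma}.
\end{equation}

\paragraph{Priors.} \citet{Ding} form one posterior for each data point, from a prior $P_k$ on its perturbations, and average the resulting losses. If $P$ is the average of the $P_k$, our adversary also chooses the data point. Since $F$ is a concave function of the error in \eqref{eq:post}, it bounds their objective from above for classifiers. Our quadratic lower bounds use this additional freedom: they need a prior that charges both labels.

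\paragraph{Defenders.} A \emph{defender} is a randomised procedure that knows $\gamma$ but not $P$. It deploys classifiers one after the other, observes one labelled attack on each, and finally returns a classifier $\hat g$. It \emph{beats the adversary} if $F(\hat g)\le\delta$ with probability at least $2/3$, for every instance that satisfies the assumption in force.

\subsection{Assumptions}
Our first assumption is the usual one in learning theory.

\begin{assumption}[Model class]\label{ass:total}
$\cH$ is a set of classifiers of VC dimension at most $d$, and $\err(h)=0$ for some $h\in\cH$.
\end{assumption}

A \emph{training routine} maps every finite list of labelled features to an element of $\cH$ with the fewest errors on the list. We call a defender \emph{training-based} if it knows $d$ and accesses $\cH$ only by calling such a routine. It has to work with every routine. It may submit invented features and labels, and it receives each answer as a complete function. The total length of its lists must be bounded by some finite number that does not depend on the instance. This number may be arbitrarily large. The algorithm of \citet{Gluch} is of this type.

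The second assumption describes tasks that are learnable only because the data is well behaved, for instance because it has a margin \citep{Alon}.

\begin{assumption}[Partial model class]\label{ass:partial}
$\cH$ is a known set of maps $Y\to\{0,1,\star\}$. No set of more than $d$ features carries all $\{0,1\}$-patterns, and some $h\in\cH$ satisfies $h(y)=z$ for $P$-almost all $(y,z)$.
\end{assumption}

We use two known results. Let $\nu\ll P$ be a probability measure, let $\kappa,\beta\in(0,1/2]$, and let $C_0$ be a suitable absolute constant.
\begin{itemize}
\item[(L1)] Under Assumption~\ref{ass:total}, with probability at least $1-\beta$, \emph{every} $h\in\cH$ that is correct on $\lceil C_0\kappa^{-1}(d\log\kappa^{-1}+\log\beta^{-1})\rceil$ independent samples from $\nu$ has $\err_\nu(h)\le\kappa$ \citep{Blumer}.
\item[(L2)] Under Assumption~\ref{ass:partial}, some learner turns $\lceil C_0\kappa^{-1}(d+\log\beta^{-1})\rceil$ independent samples from $\nu$ into a classifier $h$ with $\err_\nu(h)\le\kappa$, with probability at least $1-\beta$ \citep{AdenAli}.
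\end{itemize}

Abram returns a single model. We allow $\hat g$ to combine several, for the following reason.

\begin{example}
Let $S:=\lfloor e^\gamma\rfloor$, and let $\cH$ consist of the indicators of the points of $\{1,\dots,S\}$. Let $P$ be uniform on $\{(y,0):y\neq y_*\}$ for a uniformly random $y_*$. By \eqref{eq:target}, the only $h\in\cH$ with $F(h)\le\delta$ is the indicator of $y_*$. The attacks can be coupled with those for the uniform prior on all $S$ points, so that they agree until the latter hit $y_*$. Hence, $n$ attacks identify $y_*$ with probability at most $(n+1)/S$. Returning a single model can therefore cost order $e^\gamma$ attacks even for $d=1$.
\end{example}

In what follows, $C$ denotes constants that depend only on $\delta$, while $c$ and $L_0$ are positive absolute constants. We write $[m]:=\{1,\dots,m\}$.

\section{Successive Amendments from Random Attack Instances}\label{sec:method}
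Let $g$ be the current classifier. A model $h$ fitted to attacks on $g$ disagrees with $g$ on most errors of $g$. We cannot simply flip $g$ wherever this happens, since $h$ may also disagree on a much heavier set on which $g$ is right.

We therefore keep a counter $D_t(y)\in\{0,1,2,\dots\}$ of the evidence against flipping $g(y)$, and we let the adversary attack trial classifiers. A \emph{trial classifier} at step $t$ arises from $g$ by flipping each value $g(y)$ with probability $4^{-D_t(y)}$. The flips need only be pairwise independent. We draw a new trial classifier for every attack, so that the attacks at step $t$ are independent with a common law $\nu_t\ll P$. The method is given in Algorithm~\ref{alg:sarai}.

\begin{algorithm}[htb]\caption{Sarai}\label{alg:sarai}
\begin{algorithmic}[1]
\REQUIRE number of rounds $I$, number of steps $T$, accuracies $\kappa,\eta$
\STATE $g\leftarrow0$
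\FOR{$i=1,\dots,I$}
\STATE $D_0\leftarrow0$
\FOR{$t=0,\dots,T-1$}
\STATE use attacks to find a classifier $h_t$ with $\err_{\pi^\gamma(\cdot|g)}(h_t)\le\kappa$ and $\err_{\nu_t}(h_t)\le\eta$
\STATE $D_{t+1}(y)\leftarrow D_t(y)+1$ if $h_t(y)=g(y)$, and $D_{t+1}(y)\leftarrow\max\{D_t(y)-1,0\}$ otherwise
\ENDFOR
\STATE flip $g$ on $\{D_T=0\}$
\ENDFOR
\RETURN $g$
\end{algorithmic}
\end{algorithm}

Under Assumption~\ref{ass:total}, we implement line~5 as follows. We collect one sample of attacks on $g$ per round and one sample from $\nu_t$ per step, and we train on their union. Under Assumption~\ref{ass:partial}, we apply the learner from (L2) to fresh samples from $(\pi^\gamma(\cdot|g)+\nu_t)/2$.

Exponential weights go back to AdaBoost \citep{FreundSchapire}, and capped weights to \citet{Domingo}. Clipped votes and deliberately flipped queries are used by \citet{Gluch}, who query each value of the vote separately. Our trial classifiers test all values at once.

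\section{Convergence of Sarai}\label{sec:upper}
We now bound the number of attacks that Sarai needs.

\begin{theorem}\label{th:upper}
With suitable parameters, Sarai returns a classifier with error at most $\delta\tau/2$ with probability at least $2/3$. In particular, it beats the adversary. It uses at most
\begin{itemize}
\item[(i)] $C(d+\log\gamma)\,\gamma^2/\log\gamma$ attacks under Assumption~\ref{ass:total}, where it is training-based, and
\item[(ii)] $C(d+\log\gamma)\,\gamma^2\log\gamma$ attacks under Assumption~\ref{ass:partial}.
\end{itemize}
\end{theorem}

The proof rests on a contraction estimate for one round. We set
\[
\eta:=\delta/200,\qquad T:=\lceil\log_2(2/(\eta\tau))\rceil\le C\gamma,\qquad\lambda:=8\kappa(\log_2T+2).
\]

\begin{lemma}\label{lem:round}
Let $\lambda\le\eta$. Suppose that a round starts with $g$, ends with $g'$, and meets the requirements of line~5 at every step. Then $\err(g')\le\lambda\,\err(g)+98\eta\tau$.
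\end{lemma}

\begin{proof}
Under either assumption, the label is almost surely a function of the feature, so we regard $P$ and $\nu_t$ as measures on $Y$. Let $E$ be the set of features misclassified by $g$, and let $u:=\tau+P(E)$.

We first show that most of $E$ has counter zero at every step. On $E$, the counter increases exactly when $h_t$ errs. By \eqref{eq:post}, this happens on a subset of mass at most $\kappa u$. Suppose that $D_t(y)>0$, and that the counter was last zero at time $t-s$. Then more than half of the last $s$ steps were increases. Hence, so were more than a quarter of the last $s':=\min\{2^{\lceil\log_2s\rceil},t\}$ steps. For fixed $s'$, Markov's inequality bounds the mass of such $y\in E$ by $4\kappa u$. There are at most $\log_2T+2$ values of $s'$, so
\begin{equation}\label{eq:light}
P(E\cap\{D_t>0\})\le\lambda u/2\qquad(t=0,\dots,T).
\end{equation}

Next, we control the features outside $E$. Define
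\[
v:=\tau+\lambda u/2,\qquad r_t:=\max\{2^{1-t},v\},\qquad
\Psi_t:=\sum_{y\notin E}4^{-D_t(y)}\min\{1,P(y)/r_t\}.
\]
The minimum takes care of large atoms of $P$. We have $\Psi_0\le1/2$. Assume that $\Psi_t\le1/2$, fix $y\notin E$, and condition on the trial classifier flipping $y$. Let $U$ be the mass of the other flipped features outside $E$. By subadditivity and pairwise independence,
\[
\mP(U\ge r_t)\le\E\min\{1,U/r_t\}\le\Psi_t\le1/2.
\]
All features with counter zero are flipped. Thus, by \eqref{eq:light}, the error of the trial classifier is at most $\lambda u/2+U+P(y)$. Now \eqref{eq:post} yields
\begin{equation}\label{eq:dom}
\nu_t(y)\ge4^{-D_t(y)}\cdot\frac12\cdot\frac{P(y)}{2r_t+P(y)}\ge\frac16\,4^{-D_t(y)}\min\{1,P(y)/r_t\}.
\end{equation}
So the features on which $h_t$ errs contribute at most $6\eta$ to $\Psi_t$. Their weights $4^{-D_t}$ grow by a factor of at most $4$, and all other weights outside $E$ are divided by $4$. Since $r_{t+1}\ge r_t/2$, we obtain
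\[
\Psi_{t+1}\le2\,(\Psi_t/4+24\eta)=\Psi_t/2+48\eta\le1/2.
\]
By induction, $\Psi_T\le2^{-T}+96\eta\le97\eta<1$. Moreover, $r_T=v$. As $\Psi_T<1$, no $y\notin E$ with $D_T(y)=0$ has mass $v$ or more. Therefore, $P(\{D_T=0\}\setminus E)\le97\eta v$. Together with \eqref{eq:light}, this gives
\[
\err(g')\le\lambda u/2+97\eta v\le\lambda u+97\eta\tau\le\lambda\,\err(g)+98\eta\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $I:=\lceil\log(\eta\tau)/\log\lambda\rceil$. If line~5 always succeeds, then Lemma~\ref{lem:round} bounds the final error by
\[
\lambda^I+\frac{98\eta\tau}{1-\lambda}\le100\eta\tau=\delta\tau/2.
\]
We allow each application of (L1) or (L2) to fail with probability $\beta:=1/(3I(T+1))$. In both cases below, $\log\beta^{-1}\le C\log\gamma$.

For (i), choose $\kappa$ such that $\lambda=\eta\gamma^{-1/2}$. Then $I\le C\gamma/\log\gamma$ and $\kappa^{-1}\le C\gamma^{1/2}\log\gamma$. By (L1), one sample of $Cd\gamma$ attacks on $g$ guarantees the first requirement for all $h_t$ of the round simultaneously. The second requirement takes $C(d+\log\gamma)$ attacks per step. Each round thus costs at most $C(d+\log\gamma)\gamma$ attacks.

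For (ii), choose $\kappa$ such that $\lambda=\eta$. Then $I\le C\gamma$ and $\kappa^{-1}\le C\log\gamma$. Error $\kappa/2$ under the mixture implies both requirements. By (L2), each of the $IT$ steps costs at most $C(d+\log\gamma)\log\gamma$ attacks.
\end{proof}

\section{Optimality among training-based defenders}\label{sec:lower1}
We state the lower bounds for an arbitrary target error $e^{-L}$, since we will need this in Section~\ref{sec:other}. There, we will also let the defender deploy scores.

\begin{theorem}\label{th:lower1}
Let $Y=\mathbb N$, $d\ge2$, $L\ge L_0$, and $\gamma\ge2$. Consider a training-based defender that returns a classifier $\hat g$ after deploying either
\begin{itemize}
\item[(i)] at most $c\,dL^2/\log L$ classifiers, or
\item[(ii)] at most $c\,dL$ scores.
\end{itemize}
Then there are $\cH$ and $P$ satisfying Assumption~\ref{ass:total}, and a training routine, such that $\mP(\err(\hat g)\le e^{-L})\le1/4$.
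\end{theorem}

Take $L=\gamma$ and recall \eqref{eq:target}. Together with Theorem~\ref{th:upper}, we see that for $\gamma\ge L_0$ and $d\ge\log\gamma$, the best training-based defender needs
\[
\Theta\big(d\gamma^2/\log\gamma\big)
\]
attacks to beat a Bayesian adversary.

Our hard instances are random. The normalising constant of the posterior then depends on the hidden randomness and could leak information about it. We first show that this effect is negligible for priors that consist of many independent small pieces.

Let $\omega=(\omega_1,\dots,\omega_N)$ be independent random variables with finitely many values. Let $\omega_i$ determine a labelled feature $\xi_i$ and a mass $\mu_i>0$, and let all possible masses lie within a factor $B$ of each other. The prior is proportional to $\mu:=\sum_i\mu_i\delta_{\xi_i}$. An attack on $g$ selects the index $i$ with probability $w_i/W$, where $w_i:=e^{\gamma\Phi(\xi_i|g)}\mu_i$ and $W:=\sum_iw_i$. We disclose $i$ and $\omega_i$ to the defender. Between attacks, we may disclose adaptively chosen functions of single coordinates of $\omega$.

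Let $\cF$ denote the history, including the defender's own randomness. The \emph{annealed game} defines a second joint law of $\omega$ and the history, step by step. If $\mathbb Q$ is this law before an attack, then, given $\cF$, the pair $(\omega,i)$ receives the probability
\begin{equation}\label{eq:anneal}
\mathbb Q(\omega|\cF)\,\frac{w_i}{\E_{\mathbb Q}[W|\cF]}.
\end{equation}

\begin{lemma}\label{lem:anneal}
In the annealed game, the $\omega_i$ are independent given $\cF$ at all times. After $n$ attacks, the laws of $(\omega,\cF)$ in the true and the annealed game are within total variation distance $ne^\gamma BN^{-1/2}$.
\end{lemma}

\begin{proof}
For fixed $i$, the fraction in \eqref{eq:anneal} depends on $\omega$ only through $\omega_i$. Hence, attacks preserve independence, and so do the other disclosures.

Starting from $\mathbb Q$, one true and one annealed attack produce laws at distance $\frac12\E_{\mathbb Q}|W/\E_{\mathbb Q}[W|\cF]-1|$. All possible values of the $w_i$ lie in an interval $[w_-,e^\gamma Bw_-]$. Given $\cF$, the mean of $W$ is thus at least $Nw_-$, and by independence its standard deviation is at most $N^{1/2}e^\gamma Bw_-$. So the distance is at most $e^\gamma BN^{-1/2}$. The true steps are Markov kernels and do not increase distances, so the errors add up over the $n$ attacks.
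\end{proof}

The instance has $J$ hidden regions. Most features of a region form its \emph{bulk} and have label $1$. A few are \emph{holes}, which have label $0$ and carry more prior mass than the bulk. Finding the holes of a region takes about $R$ attacks, and until then the errors in this region conceal the next one. The smallest mass is $\rho^J2^{-R}$, so the exponents add while the costs multiply.

\begin{proof}[Proof of Theorem~\ref{th:lower1}]
Let $R:=\lfloor L/2\rfloor$ and $\rho:=L^{-3}$. Let $J:=\lfloor L/(6\log L)\rfloor$ in case (i) and $J:=1$ in case (ii). Put $K:=JR$ and $d':=\lfloor d/2\rfloor$. For $L\ge L_0$,
\begin{equation}\label{eq:param}
K(J+16)\rho\le1,\qquad\rho^J2^{-R}>32e^{-L}.
\end{equation}
It suffices to consider defenders with $n\le d'K/60$ attacks. Let $M$ bound the total length of their training lists. The construction has two further parameters $S$ and $\alpha$, and $o(1)$ refers to first $S\to\infty$ and then $\alpha\to0$.

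\emph{The instance.} Take $d'$ disjoint \emph{blocks} of $S$ features each. Every feature in a block independently receives one of the following types, where $j\in[J]$ and $s\in[R]$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
type $\sigma$&probability $p(\sigma)$&weight $m(\sigma)$&label $z_\sigma$&rank\\
\midrule
background&the remainder&$1$&$0$&$0$\\
bulk $j$&$\alpha$&$\rho^j2^{-R}$&$1$&$(j-1)R$\\
hole $(j,s)$&$\alpha^2$&$\rho\,2^{-s}$&$0$&$(j-1)R+s$\\
\bottomrule
\end{tabular}
\end{center}
A feature of type $\sigma$ has label $z_\sigma$ and mass $m(\sigma)/(Sp(\sigma))$. This defines $\mu$ and the prior.

On a block, we define classifiers $h_0,\dots,h_K$. The classifier $h_k$ equals $1$ on bulk $j$ if $k\ge(j-1)R$, it equals $1$ on hole $(j,s)$ if $(j-1)R\le k<(j-1)R+s$, and it vanishes otherwise. Thus, $h_k$ is correct on all types of rank at most $k$, and $h_K$ is correct everywhere.

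For each feature, the set of $k$ with $h_k=1$ is an interval. Three intervals produce at most seven patterns, so the VC dimension on a block is at most $2$. The class $\cH$ consists of all choices of one $h_k$ per block, extended by zero. It satisfies Assumption~\ref{ass:total}. On each block, the training routine selects the minimiser with the smallest index.

\emph{Disclosures.} We disclose the type of every feature that occurs in an attack or a training list. The \emph{state} $k$ of a block is the largest rank disclosed in it, initially $0$. We also disclose $h_0,\dots,h_k$ on that block. This determines the answers of the training routine, since $h_k,\dots,h_K$ agree on all listed features of the block. By Lemma~\ref{lem:anneal}, we may pass to the annealed game at a cost of $o(1)$.

Consider a block in state $k=(j-1)R+s<K$, where $0\le s<R$. The values of $h_0,\dots,h_k$ partition the types into cells. The \emph{inner cell} consists of bulk $j$ and the holes $(j,s')$ with $s'>s$. The \emph{outer cell} consists of the background and all bulks and holes with index $j'>j$. Every other cell is a single type of rank at most $k$.

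An undisclosed feature $y$ in the cell $\cC$ has type $\sigma\in\cC$ with conditional probability $p(\sigma)/p(\cC)$. By \eqref{eq:anneal}, the probability that an attack selects $y$ and reveals the type $\sigma$ is proportional to
\begin{equation}\label{eq:rate}
e^{\gamma\Phi(y,z_\sigma|g)}\,\frac{m(\sigma)}{Sp(\cC)}.
\end{equation}
Call the history \emph{regular} if, in every block, each cell $\cC$ contains between $Sp(\cC)/2$ and $2Sp(\cC)$ undisclosed features. At most $n+M$ features are disclosed individually. By the law of large numbers, the history is regular at all times with probability $1-o(1)$. We stop the game if it becomes irregular.

\emph{Progress.} A listed feature raises the state with conditional probability $O(\alpha)$, with a constant depending only on $J$ and $R$. All training calls together therefore raise the expected sum of the states by $o(1)$.

Now condition on an attack falling into the block above. It can raise the state in three ways.
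\begin{itemize}
\item It may reveal a hole $(j,s')$ with $s'>s$. These types share their cell and their label, so by \eqref{eq:rate} their probabilities are proportional to $2^{-s'}$. They contribute at most $2$ to the expected increase.
\item It may reveal a hole with index $j'>j$. These types share their cell and their label with the background, so this has probability at most $J\rho$.
\item It may reveal a bulk $j'>j$. This is possible only in case (i), where $e^{\gamma\Phi}$ is proportional to $\tau+\Phi\le2$. With this normalisation, the total of \eqref{eq:rate} over such bulks is at most $8\rho^{j+1}2^{-R}$. The inner cell contains bulk $j$ and hole $(j,R)$. They have opposite labels and weights of at least $\rho^j2^{-R}$. Whatever $g$ predicts, it errs on one of the two types. So the total over the inner cell is at least $\rho^j2^{-R}/2$, and the probability is at most $16\rho$.
\end{itemize}
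By \eqref{eq:param}, an attack raises the sum of the states by at most $2+K(J+16)\rho\le3$ in expectation. The final sum has mean at most $d'K/20+o(1)$. With probability at least $9/10-o(1)$, the final history is thus regular and at least $d'/2$ blocks have a state below $K$.

\emph{The final error.} On this event, the estimate for the inner cell, applied to $\hat g$, gives $\E[\err_\mu(\hat g)|\cF]\ge d'\rho^J2^{-R}/4$. The conditional variance is $O(1/S)$ for fixed $\alpha$. The total mass of $\mu$ is at most $4d'$ with probability $1-o(1)$. Hence, $\err(\hat g)\ge\rho^J2^{-R}/32>e^{-L}$ with probability at least $9/10-o(1)$. Some realisation of the types then has the claimed property.
\end{proof}

\section{A lower bound for all defenders}\label{sec:lower2}
In Section~\ref{sec:lower1}, the model class was hidden behind the training routine. We now show that, for partial classes, the almost quadratic cost persists if the defender knows the class and has unlimited computing power.

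\begin{theorem}\label{th:lower2}
Let $d\ge2$, $L\ge L_0$, and $\gamma\ge2$. There is a partial class $\cH$ on a finite set of features with the following property. For every defender that deploys at most $c\,d(L/\log L)^2$ classifiers, there is a prior such that Assumption~\ref{ass:partial} holds and $\mP(\err(\hat g)\le e^{-L})\le1/4$.
\end{theorem}

For $L=\gamma$, this matches Theorem~\ref{th:upper}(ii) up to powers of $\log\gamma$.

A block of our instance contains $m$ groups of $m$ positive features, and the defender will have to see every one of them. For each subset $A$ of a group, the prior contains negative features that look like a further positive to anyone who has seen only $A$. A feature is recognised by orthogonality relations, so that positives form cliques and negatives form independent sets. Partial classes of this general kind go back to \citet{Alon}. The groups are linked by linear secret sharing \citep{Shamir}, which keeps the VC dimension bounded.

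\paragraph{The class.} Let $m:=\lfloor L/(9\log L)\rfloor$ and $\rho:=L^{-4}$. For $L\ge L_0$,
\begin{equation}\label{eq:param2}
12m^3\rho\le1/100,\qquad\rho^{2m}>4e^{-L}.
\end{equation}
Let $q>m$ be prime, and let $V:=\mathbb F_q^{2m+2}$ carry the standard bilinear form. The features of a block are the triples $(k,v,t)$ with an \emph{index} $k\in[m]$, a \emph{vector} $v\in V$, and \emph{tags} $t=(t_l)_{l<k}$, where $t_l\in V^m$.

A \emph{world} consists of $a_j=(a_{j1},\dots,a_{jm})\in V^m$ and $b_j\in V^m$ for $j\in[m]$. The entries of each $a_j$ are required to be linearly independent and pairwise orthogonal. The \emph{positives} of the world are
\[
y_{ji}:=\big(j,\ a_{ji},\ (b_l+ja_l)_{l<j}\big)\qquad(i,j\in[m]).
\]
A set of features is \emph{admissible} for the world if no two of its elements have orthogonal vectors, and none has a vector among the $a_{ji}$. The class on the block consists of all maps that are $1$ on the positives of a world, $0$ on an admissible set, and $\star$ elsewhere.

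\begin{lemma}\label{lem:vc}
This class has VC dimension at most $2$.
\end{lemma}

\begin{proof}
Suppose that three features carry all patterns. Then they are positives of a common world $(a,b)$. Two positives with the same index have orthogonal vectors, so they are never both labelled $0$. The indices are therefore distinct, say $l<k<k'$.

Let $(a',b')$ be any world in which the last two features are positive. Their $l$-th tags give $b_l'+ka_l'=b_l+ka_l$ and $b_l'+k'a_l'=b_l+k'a_l$. Hence, $a_l'=a_l$. The vector of the first feature is then an entry of $a_l'$, so this feature cannot be labelled $0$.
\end{proof}

\paragraph{An auxiliary prior.} From now on, the world is uniformly random. For $1\le j\le k\le m$ and $A\subseteq[m]$, let $\nu_{j,A,k}$ be the law of $(k,v,t)$ with label $0$, where
\begin{itemize}
\item $v$ is uniform on $a_{j,A}^\perp:=\{a_{ji}:i\in A\}^\perp$,
\item $t_l=b_l+ka_l$ for $l<j$, and
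\item the tags $t_l$ with $j\le l<k$ are uniform and independent of each other and of $v$.
\end{itemize}
We define the measure
\begin{equation}\label{eq:mu}
\mu:=\sum_{j,i}\rho^{j+m}\,\delta_{(y_{ji},1)}+\sum_{j\le k}\ \sum_{A\subseteq[m]}\rho^{j+|A|}\,\nu_{j,A,k}.
\end{equation}
Its total mass is at most $6m\rho\le1$. It is not realisable, and we repair this at the end. In the next two lemmas, $o(1)$ refers to $q\to\infty$.

\begin{lemma}\label{lem:geom}
Fix $j$ and $A,A'\subseteq[m]$, and condition on $(a_{ji})_{i\in A}$. The following hold up to $o(1)$ in total variation, uniformly in the conditioning.
\begin{itemize}
\item[(a)] For $i\notin A$, the vector $a_{ji}$ is uniform on $a_{j,A}^\perp$.
\item[(b)] A vector $v$ drawn uniformly from $a_{j,A'}^\perp$ is uniform on $a_{j,A\cap A'}^\perp$.
\end{itemize}
\end{lemma}

\begin{proof}
Prescribe orthogonality for some pairs among at most $m+1$ vectors. Suppose that all but $r$ of them are given and linearly independent, and that $e$ of the relations involve a missing vector. Draw the missing vectors one by one, each uniformly subject to its relations with the vectors already present.

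Each draw is from a subspace of dimension at least $m+2$, so the outcome is linearly independent with probability $1-o(1)$. Every linearly independent solution has the same probability $q^{e-(2m+2)r}$. Thus, for every order of drawing, the outcome is within $o(1)$ of the uniform law on the linearly independent solutions. For (a), draw $a_{ji}$ first. For (b), compare drawing $v$ last with drawing $v$ first.
\end{proof}

\begin{lemma}\label{lem:block}
Let the prior be proportional to $\mu+\mu'$, where $\mu'$ is a deterministic finite measure on other features. Consider a defender with at most $n$ attacks. The probability that fewer than $m^2-1$ attacks fall into the block and that $\err_\mu(\hat g)<\rho^{2m}$ is at most $12m^3\rho+o(1)$. For fixed $n$, the bound is uniform in $\mu'$ and in the defender.
\end{lemma}

\begin{proof}
A true attack on $g$ is drawn from the normalisation of $\Lambda:=w\,(\mu+\mu')$, where $w:=\tau+\Phi(\cdot|g)\le2$. We compare this with a \emph{reduced game}. Its state is a pair $(j,A)$ with $A\subsetneq[m]$, initially $(1,\emptyset)$. In this state, all $a_l,b_l$ with $l<j$ and all $a_{ji}$ with $i\in A$ have been disclosed.

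A reduced attack is drawn from the normalisation of a measure $\Lambda'$. We obtain it from $\Lambda$ by changing four groups of terms in \eqref{eq:mu}:
\begin{enumerate}
\item The positives $y_{li}$ with $l>j$ are deleted.
\item The positives $y_{ji}$ with $i\notin A$ receive the weight $\tau+1$ in place of $w$, as if they were misclassified.
\item The terms $\nu_{j,A',k}$ with $A'\not\subseteq A$ are deleted.
\item The terms $\nu_{l,A',k}$ with $l>j$ are deleted.
\end{enumerate}
If the attack comes from the term $y_{ji}$ with $i\notin A$, we disclose $a_{ji}$ and add $i$ to $A$. Once $A=[m]$, we disclose $b_j$ and move to $(j+1,\emptyset)$. We run the reduced game only until $m^2-1$ attacks have fallen into the block, so the state is always defined.

The masses of all terms of $\Lambda'$ depend only on disclosed quantities. So do the laws of all terms, except for the positives in group 2. Consequently, given the history $\cF$ of the reduced game, the world is uniform subject to its disclosed entries.

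Let $W$ be the mass of $\Lambda'$ on the block. Then $W\ge\rho^{j+m}\ge\rho^{2m}$. We bound the conditional expectation of the mass changed in each group.
\begin{enumerate}
\item This mass is at most $2m\sum_{l>j}\rho^{l+m}\le4m\rho W$.
\item By Lemma~\ref{lem:geom}(a), $\E[g(y_{ji})|\cF]=\nu_{j,A,j}(g)+o(1)$ for $i\notin A$. Moreover, $W\ge\rho^{j+|A|}\nu_{j,A,j}(g)$ and $|A|\le m-1$. The expected change is at most $m\rho W+o(1)$.
\item By Lemma~\ref{lem:geom}(b), $\E[\nu_{j,A',k}(w)|\cF]=\nu_{j,A\cap A',k}(w)+o(1)$, and the term on the right is retained in $\Lambda'$. Summing over the non-empty sets $A'\setminus A$ gives at most $((1+\rho)^m-1)W+o(1)\le2m\rho W+o(1)$.
\item The variables $b_j,\dots,b_{l-1}$ are undisclosed. They make the corresponding tags uniform and independent of each other and of the vector. By Lemma~\ref{lem:geom}(b), applied to $a_l$ without conditioning, $\E[\nu_{l,A',k}(w)|\cF]=\nu_{j,\emptyset,k}(w)+o(1)$. The sum is at most $2\rho(1+\rho)^mW+o(1)\le4\rho W+o(1)$.
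\end{enumerate}
The total variation distance between the normalisations of $\Lambda$ and $\Lambda'$ is at most the changed mass divided by the total mass $|\Lambda'|$. Its conditional expectation is therefore at most
\[
11m\rho\,W/|\Lambda'|+o(1).
\]
Here, $W/|\Lambda'|$ is the conditional probability that the reduced attack falls into the block. The expected sum of these probabilities over the reduced game is below $m^2$. If we couple the two games maximally at every step, they thus separate before the reduced game ends with probability at most $11m^3\rho+o(1)$.

Finally, suppose that the defender returns $\hat g$ in the state $(j,A)$ of the reduced game, and fix $i\notin A$. By \eqref{eq:mu}, the bound $\err_\mu(\hat g)<\rho^{2m}$ requires both $\nu_{j,A,j}(\hat g)<\rho$ and $\hat g(y_{ji})=1$. The first condition is determined by $\cF$. If it holds, then the second has conditional probability at most $\rho+o(1)$, by Lemma~\ref{lem:geom}(a).
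\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower2}]
Take $d':=\lfloor d/2\rfloor$ disjoint blocks, and let $\cH$ be the product of their classes. By Lemma~\ref{lem:vc}, its VC dimension is at most $d$. Give the blocks independent worlds, and let $\bar\mu$ be the sum of their measures \eqref{eq:mu}. It suffices to consider defenders with $n\le d'(m^2-1)/4$ attacks.

First, let the prior be proportional to $\bar\mu$. At most $d'/4$ blocks receive $m^2-1$ attacks or more. We apply Lemma~\ref{lem:block} to each block, conditionally on the other worlds. By \eqref{eq:param2} and Markov's inequality, its event occurs in at most $d'/4$ blocks with probability at least $0.96-o(1)$. Hence, for all large $q$,
\begin{equation}\label{eq:ideal}
\mP\big(\err_{\bar\mu}(\hat g)\ge d'\rho^{2m}/2\big)\ge0.95.
\end{equation}

To obtain a realisable prior, we replace every $\nu_{j,A,k}$ by the empirical measure of $S$ independent samples from it. Call the result $\mu_S$. Condition on the worlds, and split each positive into $S$ equal pieces. Then Lemma~\ref{lem:anneal} applies with $B=\rho^{-2m}$ and $N\ge S$.

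In the annealed game, undisclosed samples keep their original law. Thus, $\E[\mu_S|\cF]$ differs from $\bar\mu$ by a total mass of at most $2n/S$, and by \eqref{eq:anneal} the attacks are those for the prior proportional to $\E[\mu_S|\cF]$. Moreover, $\err_{\mu_S}(\hat g)$ has conditional variance $O(1/S)$. None of these estimates depends on $q$, the worlds, or the defender. We can therefore fix $S$ so large that \eqref{eq:ideal} implies
\[
\mP\big(\err_{\mu_S}(\hat g)\ge d'\rho^{2m}/4\big)\ge0.9
\]
in the true game with prior proportional to $\mu_S$. The total mass of $\mu_S$ is at most $d'$, so by \eqref{eq:param2} this event implies $\err(\hat g)>e^{-L}$.

It remains to check realisability. Given the worlds, the sampled vectors are independent, and each is uniform on a subspace of codimension at most $m$. Consider two of them, $v$ and $v'$. With probability at least $1-q^{-2}$, the vector $v$ lies outside the orthogonal complement of the subspace of $v'$. In that case, $v\perp v'$ has probability $1/q$. Also, $v$ equals a given vector with probability at most $q^{-m-2}$.

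The number of samples does not depend on $q$. For large $q$, the samples in every block are thus admissible with probability at least $0.9$. Conditionally on this event, $\err(\hat g)\le e^{-L}$ has probability at most $1/9$, and some realisation has the claimed property.
\end{proof}

\section{Other kinds of feedback}\label{sec:other}
So far, the adversary has responded to the decisions of a model. We now consider three neighbouring situations.

\paragraph{Scores.} Suppose that the defender may deploy and return scores. A score can be undecided on a region, which lets the adversary look past it. The quadratic cost then disappears. The upper bound below is a standard boosting argument.

\begin{proposition}\label{prop:scores}
Let Assumption~\ref{ass:total} hold, with $d\ge2$ and $\gamma\ge4L_0$. The best training-based defender that uses scores needs $\Theta(d\gamma)$ attacks to beat the adversary.
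\end{proposition}

\begin{proof}
Let $g_0:=1/2$ and $g_{t+1}:=(1-\gamma^{-1})g_t+\gamma^{-1}h_t$, where $h_t$ is trained on $Cd$ attacks on $g_t$. Write $\pi_t:=\pi^\gamma(\cdot|g_t)$ and $Z_t:=P(e^{\gamma\Phi(\cdot|g_t)})$. By (L1), we can ensure that $\E[\err_{\pi_t}(h_t)]\le\delta/24$. The loss is affine in the score, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence,
\[
Z_{t+1}/Z_t=\pi_t\big(e^{\Phi(\cdot|h_t)-\Phi(\cdot|g_t)}\big)\le1-F(g_t)/2+2\,\err_{\pi_t}(h_t).
\]
Let $T':=\lceil6\gamma/\delta\rceil$. Since $Z_0=e^{\gamma/2}$ and $Z_{T'}\ge1$, taking logarithms and summing gives
\[
\frac1{T'}\sum_{t<T'}\E F(g_t)\le\frac{\gamma}{T'}+\frac\delta6\le\frac\delta3.
\]
By Markov's inequality, a uniformly chosen iterate beats the adversary.

Conversely, the relative entropy of $\pi^\gamma(\cdot|g)$ with respect to $P$ equals $\gamma F(g)-\log P(e^{\gamma\Phi(\cdot|g)})$ and is non-negative. So $F(g)\le1/4$ implies $P(\Phi(\cdot|g)\ge1/2)\le e^{-\gamma/4}$. Rounding $g$ then gives a classifier with error at most $e^{-\gamma/4}$, and Theorem~\ref{th:lower1}(ii) applies with $L=\gamma/4$.
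\end{proof}

\paragraph{Random counterexamples.} In the model of \citet{Gluch}, a query $g$ is answered by a sample from $P$ conditioned on $g(y)\ne z$, or by the information that $\err(g)=0$. The aim is error at most $\epsilon$ with probability at least $2/3$.

\begin{corollary}
Let $L:=\log(1/\epsilon)\ge L_0$ and $d\ge\log L$. On countable feature sets, the best training-based learner needs $\Theta(dL^2/\log L)$ queries under Assumption~\ref{ass:total}. Under Assumption~\ref{ass:partial}, the best unrestricted learner needs $dL^{2+o(1)}$ queries in the worst case, as $L\to\infty$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{th:upper} uses only two properties of an attack on $g$. It lies in the support of $P$, and it selects each misclassified $y$ with probability at least $P(y)/(\tau+\err(g))$. Random counterexamples have these properties for every $\tau$, and we can stop if a query has error zero. Taking $\gamma=L$ gives the upper bounds.

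For the lower bounds, run a learner with $n$ queries against a Bayesian adversary. At the first attack that is classified correctly, stop and return the current classifier. All earlier attacks are exact random counterexamples. By \eqref{eq:post}, we stop at a classifier with error above $\epsilon$ with probability at most $n\tau/\epsilon$. This is negligible for large $\gamma$, and Theorems~\ref{th:lower1} and~\ref{th:lower2} hold for every $\gamma$.
\end{proof}

\paragraph{Learning from mistakes.} An online learner is \emph{mistake-driven} if its current classifier depends only on the examples that it has misclassified and on its own randomness. For worst-case mistake bounds, this is no restriction \citep{Littlestone}. On $N$ independent realisable examples, the one-inclusion graph predictor makes $O(d\log N)$ mistakes in expectation, also for partial classes \citep{HLW,Alon}. However, it remembers all examples. We can now show that this matters.

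\begin{corollary}
Let $d\ge2$, and let $N\ge d^4$ be sufficiently large. There is a partial class of VC dimension at most $d$ on which every mistake-driven learner makes at least $c\,d(\log N/\log\log N)^2$ mistakes in expectation on $N$ independent samples from some realisable $P$.
\end{corollary}

\begin{proof}
Take the class from Theorem~\ref{th:lower2} with $L=(\log N)/10$ and $\tau=N^{-1/2}$. Let $B$ be the claimed bound, so that $1\le B\le N^{1/3}$. Suppose that some learner makes at most $B$ mistakes in expectation for every realisable $P$.

With probability at least $0.9$, it makes at most $10B$ mistakes. One of its first $\lfloor10B\rfloor+1$ classifiers then predicts correctly $N^{0.6}$ times in a row. A classifier with error above $N^{-0.55}$ does so with probability at most $\exp(-N^{0.05})$. So, with probability at least $0.9-o(1)$, one of these classifiers has error at most $N^{-0.55}$.

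The sequence of classifiers has the same law if the learner is fed random counterexamples. We feed it attacks instead, and stop as in the previous proof. By \eqref{eq:post}, we stop at a classifier with error at most $N^{-0.55}$ with probability $1-o(1)$ once it is deployed. We stop at some classifier with error above $N^{-0.1}$ with probability at most $11BN^{-0.4}=o(1)$. Hence, $11B$ attacks yield error at most $e^{-L}$ with probability at least $0.9-o(1)$. For small $c$, this contradicts Theorem~\ref{th:lower2}.
\end{proof}

\section{Conclusions}\label{sec:concl}
A Bayesian adversary with an unknown, realisable prior can be beaten with any model class of finite VC dimension. For $d\ge\log\gamma$, the optimal number of attacks for a training-based defender is of order $d\gamma^2/\log\gamma$ if the adversary responds to decisions, and of order $d\gamma$ if it responds to scores. For partial classes, the exponent $2$ is optimal among all defenders.

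We do not know whether a defender with complete knowledge of a \emph{total} class can do better than Sarai. Theorem~\ref{th:lower1} restricts the access to the class, and Theorem~\ref{th:lower2} uses a partial class. We have also assumed exact posterior samples and noise-free labels. Particle approximations of the adversary, such as the one in Abram, would require an additional analysis of the sampling error.

\end{document}
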